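# The Price of Distribution Regularization in Federated Learning with Linear Heads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution-regularized federated learning handles non-IID data by pulling together the mean features of $N$ clients. We ask what this alignment costs in cross-entropy, and whether a richer regularizer would enforce more. We assume $C$ classes, noiseless labels, an unrestricted and possibly randomized encoder with bounded features, and an affine softmax head of norm at most $B$. Under label skew, we determine the least loss of a mean-aligned model as $B\to\infty$. For almost all label proportions it is zero if $N<C$, and it is the loss of the best constant predictor if $N\ge C$. For Dirichlet partitions with $N$ and $C$ growing proportionally and $B$ of order $\log C$, alignment acts to leading order like multiplying $B$ by $\sqrt{(1-N/C)_+}$. We then show that the regularizer is hard to strengthen. For arbitrary fixed clients and fixed feature dimension, as $B\to\infty$, no fixed bounded finite-dimensional statistic that is differentiable somewhere forces more loss than the mean. Neither do moments of degree $o(B)$, nor a Gaussian-kernel penalty of weight $e^{o(B\log B)}$. Beyond these two orders, the loss becomes that of identical feature distributions. Finally, for $C-1$ generic label-skewed clients, any finite number of moments can be matched at perfect accuracy, while identical feature distributions limit the class-averaged accuracy to $2/C$.**

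## I. Introduction

Federated learning (FL) trains one model on data that stay with many clients. Its standard algorithm, FedAvg [2], can lose accuracy when the data of the clients follow different distributions (*non-IID* data).

Wang *et al.* [1] approach this problem through domain adaptation. Their goal is a representation with about the same distribution at every client. As a first instance, they penalize the distances between the clients' mean features, taken just before the output layer. Their algorithms rFedAvg and rFedAvg+ need only one extra vector from each client per round.

The analysis in [1] concerns how fast the regularized objective is minimized. It leaves two questions about the objective itself. *How good can an aligned model be? And does one get closer to identical distributions by exchanging more than the mean?* Lower bounds from domain adaptation [3]–[5] suggest that any difference in label proportions makes alignment costly. However, these bounds need closeness in an information divergence, which the regularizer does not provide.

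In this work, we answer both questions for noiseless labels, unrestricted encoders and affine softmax heads. The answers depend on two features of the design in [1]: many clients are aligned at once, and only a linear layer follows the aligned features. Our contributions are as follows.

- We find the exact price of mean alignment under label skew. Generically, it jumps from nothing to the whole label entropy at $N=C$. For arbitrary data with balanced classes and $N\le C$, the worst price is exactly $(N/C)\log N$ (Theorem 1).
- Under label skew, we prove a lower bound for every head norm and every value of the regularizer (Theorem 2). It is attained on the idealized benchmark partitions of [1]. For exact alignment it is asymptotically attained on Dirichlet partitions (Theorem 3).
- We show how a mean-aligned model can be modified to pass much stronger tests. For fixed data and dimension, the price stays that of the mean below moment degree $\Theta(B)$ and Gaussian-kernel weight $e^{\Theta(B\log B)}$. Above them it becomes that of identical distributions (Theorems 4 and 5).
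- Under label skew, we characterize when any finite number of moments can be matched with no misclassification (Theorem 6).

## II. Related Work

**Invariant Representations.** Zhao *et al.* [3] bound the joint error on two domains from below in terms of Jensen–Shannon distances, and [4] treats several classes. The cost of exact independence is studied through mutual information [5], demographic parity [6] and perfect privacy [7]. Our quantity $L_\infty$ comes from this line of work. We determine when moment and Gaussian-kernel penalties actually incur that cost, and what they incur otherwise.

**Mean Alignment.** The closest results concern concept erasure. Belrose *et al.* [8] prove that a label cannot be predicted linearly under convex losses exactly when all its class means agree. This covers the case in which each client is one class, and we reuse their Jensen argument. Ravfogel *et al.* [9] show that a multiclass head can reveal a linearly erased binary attribute. The price of mean parity under squared loss is studied in [10], [11]. We obtain the cross-entropy price for every number of clients and every pattern of label skew. Treating features as free variables, and the averaging step in Theorem 2, follow work on neural collapse [12], [13].

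**Higher Moments and Kernels.** Covariances [14], higher moments [15] and the Gaussian maximum mean discrepancy (MMD) [16] are the usual upgrades of the mean. Finitely many moments are well known not to determine a distribution; see [17] for a recent use of this fact. Our conclusion is stronger: up to a sharp order, they force no loss beyond the first moment. Passing from moments to Wasserstein distance by polynomial approximation is standard [18]. The first nontrivial case of Theorem 6, two clients and three classes, is a dual form of the Minsky–Papert theorem on intersections of two halfspaces [19], [20]. We treat all label-skew patterns.

## III. Federated Learning with Distribution Regularization

### A. Federated Classification

There are $N\ge2$ clients with weights $p_k>0$ summing to one, and $C\ge2$ classes. Client $k$ has input distribution $P_k$, which may be empirical. We write $\mathbb E_k$ for expectation at client $k$, and $\mathbb E$ for expectation under $P=\sum_kp_kP_k$. We assume the following throughout.

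**A1.** The label $Y=y(X)$ is the same function of the input at all clients, and every class has positive probability under $P$.

**A2.** An *encoder* is any Markov kernel $x\mapsto\kappa_x$ that produces a feature $Z$ in the unit ball $\mathbb B\subset\mathbb R^d$, where $d\ge C$.

**A3.** The *head* outputs logits $S=WZ+b$, with $\|W\|_{\rm op}\le B$ and $\|b\|_\infty\le B$.

The loss of a model is
$$f=\mathbb E\,\ell(S,Y),\qquad \ell(s,y)=\log\sum_ce^{s_c}-s_y .$$
By A2, our lower bounds hold for every encoder architecture and every training algorithm. Only the constructions for Theorems 4–6 use randomness.

Let $\pi^k$ be the label distribution of client $k$, and put
$$\pi=\sum_kp_k\pi^k,\qquad V=\operatorname{span}\{\pi^k-\pi^j\}\subseteq\mathbf 1^\perp .$$

### B. Distribution Regularization

Let $\mu_k$ be the law of $Z$ at client $k$. The objective of [1] has the form $f+\lambda R$, where
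$$R=\sum_k\frac{p_k}{N-1}\sum_{j\ne k}D(\mu_k,\mu_j)^2. \tag{1}$$
In the *mean regularizer* of [1], $D$ is the Euclidean distance between the means. In the *Gaussian regularizer*, $D$ is the MMD of the kernel $e^{-\|z-z'\|^2/2}$. Write $F^*(\lambda,B)$ for the infimum of $f+\lambda R$.

For a statistic $\psi:\mathbb B\to\mathbb R^m$, a model is *$\psi$-aligned* if $\mathbb E_k\psi(Z)$ does not depend on $k$. Let $L(t,B)$ be the infimum of $f$ over models that align all mixed moments of degree at most $t$.

Two prices will appear. Call $s(x)\in\mathbb R^C$ an *aligned logit map* if it is bounded and $\mathbb E_ks(X)$ does not depend on $k$. Define
$$L_1=\inf_{s\text{ aligned}}\mathbb E\,\ell(s(X),Y),\qquad L_\infty=\inf_T H(Y\mid T).$$
Here $H$ is entropy in nats, and $T$ ranges over randomized functions of $X$ with the same law at all clients.

## IV. Alignment Constructions

We first show how to realize the two prices (Sec. IV-A). We then construct aligned means (Sec. IV-B) and give a way to align further statistics (Sec. IV-C).

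### A. Preliminaries: Realizing Logits

Let $J:\mathbb R^C\to\mathbb R^d$ append zeros. Any logits with $\|S\|\le B$ are realized by
$$Z=JS/B,\qquad W=BJ^\top,\qquad b=0. \tag{2}$$
Every mean-aligned model has $f\ge L_1$, by Jensen's inequality applied to $s(x)=\mathbb E[S\mid X=x]$. Together with (2), this gives $L(1,B)\to L_1$ as $B\to\infty$.

Given $T$ as above, take $S_c=\log\big((1-\varepsilon)P(Y=c\mid T)+\varepsilon/C\big)$. These logits are bounded, have the same law at all clients, and have loss at most $H(Y\mid T)-\log(1-\varepsilon)$. Hence, for any choice of $t$ and $\lambda$ as functions of $B$,
$$\limsup_{B\to\infty}L(t,B)\le L_\infty,\qquad\limsup_{B\to\infty}F^*(\lambda,B)\le L_\infty. \tag{3}$$

### B. Centroid Construction

**Basic Idea.** We project the directions in $V$ out of the one-hot label. An affine head can still separate all classes that remain distinct.

**Construction Details.** Let $h_c$ be the orthogonal projection of $e_c$ onto $V^\perp$. For $A>0$, put
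$$s_c(x)=\log\pi_c+A\big(\langle h_c,h_{y(x)}\rangle-\|h_c\|^2/2\big). \tag{4}$$
The mean $\mathbb E_kh_Y$ is the projection of $\pi^k$, which does not depend on $k$. Since (4) is affine in $h_{y(x)}$, it is an aligned logit map.

### C. Repair Construction

**Basic Idea.** With small probability, we replace the feature by one whose law is chosen to cancel the remaining discrepancy.

**Construction Details.** Let $\rho_k=dP_k/dP$ and $U=\operatorname{span}\{\rho_k-\rho_j\}\subset L^1(P)$. This space has dimension at most $N-1$, and its elements have mean zero. Auerbach's lemma gives any finite-dimensional normed space a basis of unit vectors whose dual functionals have norm one. Extending these functionals by Hahn–Banach, we obtain a basis $(u_i)$ of $U$ and functions $(g_i)$ with
$$\mathbb E|u_i|=1,\qquad |g_i|\le1,\qquad\mathbb E[u_ig_j]=\mathbf 1_{i=j}.$$
A model is $\psi$-aligned exactly when $\mathbb E[u_i(X)\psi(Z)]=0$ for all $i$. Each of these expectations is a fixed linear combination of the differences $\mathbb E_k\psi(Z)-\mathbb E_j\psi(Z)$.

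Let $\tau_i$ be finite signed measures of total mass zero on the feature space. Put $\nu=\sum_i|\tau_i|$, let $\eta$ be its total mass, and define
$$\kappa'_x=\frac{\kappa_x+\nu-\sum_ig_i(x)\tau_i}{1+\eta}. \tag{5}$$

**Lemma 1.** *Formula (5) is an encoder that uses $\kappa$ with probability $1/(1+\eta)$, independently of $x$. It is $\psi$-aligned if $\int\psi\,d\tau_i=\mathbb E[u_i\psi(Z)]$ for all $i$. With the same head, its loss is at most*
$$f+2\int\max_y\ell(Wz+b,y)\,d\nu(z).$$

*Proof.* The measure $\nu-\sum_ig_i(x)\tau_i$ lies between $0$ and $2\nu$ and has mass $\eta$. This gives the first and last claims. The new feature $Z'$ satisfies
$$(1+\eta)\,\mathbb E[u_i\psi(Z')]=\mathbb E[u_i\psi(Z)]-\int\psi\,d\tau_i,$$
which gives the second. □

## V. Theoretical Analysis

### A. Notations and Assumptions

Some results need one more assumption, which we name whenever it is used.

**A4 (label skew).** $P_k=\sum_c\pi^k_c\,P(\cdot\mid Y=c)$ for every $k$.

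Call classes $a,b$ *twins* if $e_a-e_b\in V$. This is an equivalence relation, and $[Y]$ denotes the block that contains $Y$. The class-averaged loss is $\bar f=\frac1C\sum_c\mathbb E[\ell(S,c)\mid Y=c]$. We write $\mathcal W$ for the 1-Wasserstein distance, and $|\varphi|_1$ for the sum of the absolute coefficients of a polynomial $\varphi$.

The loss $\ell(\cdot,y)$ is convex and $\sqrt2$-Lipschitz, and
$$0\le\ell(s,y)\le\log C+\sqrt2\,\|s\|. \tag{6}$$
We use three classical results.

- *Bernstein* [21]. A polynomial $q$ of degree at most $t$ satisfies $|q'(\xi)|\le t\max_{[-1,1]}|q|/\sqrt{1-\xi^2}$ on $(-1,1)$.
- *Jackson* [21]. A 1-Lipschitz function on $[-1,1]^d$ is uniformly within $K_d/t$ of a polynomial of total degree at most $t$.
- *Marchenko–Pastur* [22]. Let $Q$ be an $N\times C$ matrix with i.i.d. entries from a fixed law of mean zero and variance one, and let $N/C\to\gamma\in(0,1)$. The spectral distribution of $Q^\top Q/C$ converges in probability to a law with mass $1-\gamma$ at zero and the rest on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

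### B. The Price of Mean Alignment

We first compute the price for large heads, and then treat bounded heads.

**Theorem 1.** *Let $n=\min(N,C)$.*

1. *For arbitrary clients, $L_1\le H(Y\mid[Y])$. Under A4, equality holds.*
2. *Under A4, for Lebesgue-almost every $(\pi^1,\dots,\pi^N)$, we have $L_1=0$ if $N<C$ and $L_1=H(Y)$ if $N\ge C$.*
3. *For any weights, the maximum of $L_1$ over all client distributions with uniform $\pi$ is $(n/C)\log n$.*

*Proof.* (1) Up to a term independent of $c$, the logit (4) equals $\log\pi_c-A\|h_c-h_y\|^2/2$. Moreover, $h_c=h_y$ exactly when $c$ and $y$ are twins. As $A\to\infty$, the softmax therefore tends to the law of $Y$ given $[Y]$. This proves the upper bound.

Assume A4, let $s$ be aligned, and put $s^c=\mathbb E[s(X)\mid Y=c]$. Alignment says that $\sum_cv_cs^c=0$ for all $v\in V$. Thus $s^Y$ is a function of $[Y]$. By Jensen's inequality,
$$\mathbb E\ell(s(X),Y)\ge\mathbb E\ell(s^Y,Y)\ge H(Y\mid[Y]).$$

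(2) If $N<C$ and $a\ne b$, the $N$ vectors $\pi^2-\pi^1,\dots,\pi^N-\pi^1,e_a-e_b$ are linearly independent outside the zero set of a nonzero polynomial. So almost surely no two distinct classes are twins. If $N\ge C$, the same reasoning gives $V=\mathbf 1^\perp$, and all classes are twins.

(3) Let the blocks have sizes $n_i$. Then $\sum_i(n_i-1)\le\dim V\le n-1$. The function $x\mapsto(x+1)\log(x+1)$ is increasing and convex and vanishes at zero, so it is superadditive. Hence
$$H(Y\mid[Y])=\frac1C\sum_in_i\log n_i\le\frac nC\log n.$$
For equality, take label skew with $\pi^k=\frac1C\big(\mathbf 1+e_{\min(k,n)}-\sum_jp_je_{\min(j,n)}\big)$. The first $n$ classes then form one block. □

Let $\Sigma=\sum_k\frac{p_k}{N-1}\sum_{j\ne k}(\pi^k-\pi^j)(\pi^k-\pi^j)^\top$. Its range is $V$. Let $\sigma_1,\dots,\sigma_{C-1}$ be its eigenvalues on $\mathbf 1^\perp$.

**Theorem 2.** *Assume A4, and let $R$ be the mean regularizer. Every model satisfies, for all $\zeta\ge0$,*
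$$\bar f\ge\log\big(1+(C-1)e^{-m_\zeta}\big),\qquad m_\zeta=\frac B{C-1}\sqrt{(C+\zeta R)\sum_{i=1}^{C-1}\frac1{1+\zeta\sigma_i}} .$$

*Proof.* Let $M$ have columns $\mathbb E[Z\mid Y=c]$. Then $\|M\|_F^2\le C$ and $\operatorname{tr}(M\Sigma M^\top)=R$. Put $s^c=WMe_c+b$ and $m_c=s^c_c-\frac1{C-1}\sum_{a\ne c}s^c_a$. Two uses of Jensen's inequality give
$$\mathbb E[\ell(S,c)\mid Y=c]\ge\ell(s^c,c)\ge\log\big(1+(C-1)e^{-m_c}\big).$$
The right side is convex and decreasing in $m_c$, so it suffices to bound the average of the $m_c$. With $\Pi_0=I-\mathbf 1\mathbf 1^\top/C$, this average is $\operatorname{tr}(\Pi_0WM)/(C-1)$, because the bias cancels. Put $\Lambda=I+\zeta\Sigma$. By Cauchy–Schwarz,
$$\operatorname{tr}(\Pi_0WM)\le\|\Lambda^{-1/2}\Pi_0W\|_F\,\|M\Lambda^{1/2}\|_F\le(C-1)\,m_\zeta.\qquad\square$$

The next theorem concerns the Dirichlet partition, a common benchmark in FL [23].

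**Theorem 3.** *Assume A4 with equal weights and i.i.d. $\pi^k\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. Fix $\alpha,\beta,\gamma>0$, and let $C\to\infty$ with $N/C\to\gamma$ and $B=\beta\log C$. Then, in probability,*
$$\frac{L(1,B)}{\log C}\to\Big(1-\beta\sqrt{(1-\gamma)_+}\Big)_+ .$$

*Proof.* Represent the $\pi^k$ as the normalized rows of an $N\times C$ matrix $\Gamma$ of i.i.d. Gamma$(\alpha)$ variables. Chernoff bounds on its row and column sums give $\max_c|C\pi_c-1|\to0$ in probability. Hence $f=(1+o(1))\bar f$, uniformly over models.

Almost surely $\dim V=\min(N,C)-1$. For $R=0$, the quantity $m_\zeta$ tends to $B\sqrt{C(C-N)_+}/(C-1)$ as $\zeta\to\infty$. Theorem 2 now gives the lower bound. If $\gamma\ge1$, zero logits match it.

Let $\gamma<1$, fix $\varepsilon>0$, and put $\omega^2=1-\gamma+\varepsilon$. Let $Q$ have entries $(\Gamma_{kc}-\alpha)/\sqrt\alpha$ and columns $w_c$. For fixed $\xi>0$, put $G=(I+Q^\top Q/(\xi C))^{-1}$. By the Marchenko–Pastur theorem, we can choose $\xi$ so small that $\operatorname{tr}G/C$ has a limit below $\omega^2$.

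We control the diagonal by the usual leave-one-out argument [22]. We have
$$G_{cc}=\frac1{1+w_c^\top A_c^{-1}w_c},\qquad A_c=\xi CI+QQ^\top-w_cw_c^\top.$$
The vector $w_c$ is independent of $A_c$ and has i.i.d. entries with a finite fourth moment. Given $A_c$, the quadratic form therefore has mean $\operatorname{tr}A_c^{-1}$ and variance $O(\operatorname{tr}A_c^{-2})=O(1/C)$. This mean is within $1/(\xi C)$ of $\operatorname{tr}(\xi CI+QQ^\top)^{-1}$, which does not depend on $c$. It follows that $\frac1C\sum_c|G_{cc}-\operatorname{tr}G/C|\to0$ in probability. Thus $\mathcal I=\{c:G_{cc}>\omega^2\}$ has size $o(C)$ in probability.

Let $\Pi$ be the orthogonal projection onto
$$\{\theta:\ Q\theta=0,\ \mathbf 1^\top\theta=0,\ \theta_c=0\text{ for }c\in\mathcal I\}.$$
This space lies in $\ker\Gamma$, so $\Pi\pi^k=0$. Since $\Pi\preceq G$ and $\Pi_{cc}=0$ on $\mathcal I$, every $\Pi_{cc}$ is at most $\omega^2$. Also, $\operatorname{tr}\Pi\ge C-N-1-|\mathcal I|$.

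Take $Z=J\Pi e_Y/\omega\in\mathbb B$, $W=BJ^\top$ and $b=0$. This model is mean-aligned. Every logit is at most $\omega B$, since $\Pi_{cy}\le\omega^2$. At most $\varepsilon^{-2}$ logits exceed $\varepsilon B$, since $\|Z\|\le1$. Therefore
$$\bar f\le\log\big(Ce^{\varepsilon B}+\varepsilon^{-2}e^{\omega B}\big)-\frac{B\operatorname{tr}\Pi}{\omega C}.$$
After division by $\log C$, this is at most $\max(1+\varepsilon\beta,\omega\beta)-\beta(1-\gamma)/\omega+o(1)$. Let $\varepsilon\to0$. □

**Remarks.** Without alignment the limit is $(1-\beta)_+$, by Theorem 2 with $\zeta=0$ and the features $Z=Je_Y$. So alignment acts like multiplying the head norm by $\sqrt{(1-N/C)_+}$. The jump in Theorem 1 is the large-norm form of this gradual loss.

### C. Stronger Regularizers

From now on, the clients and the dimension $d$ are fixed. We first show that aligned logits can be made to pass stronger tests. We then find the point at which this stops being possible.

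**Lemma 2.** *For an integer $t\ge1$ and $a\in[0,1]$, there is a signed measure $\vartheta$ on $[-1,1]$ with $\int(1/t+|\xi|)\,d|\vartheta|\le21ta^2$ such that*
$$\int\varphi\,d\vartheta=\varphi(a)-\varphi(0)-a\varphi'(0)$$
*for all polynomials $\varphi$ of degree at most $t$.*

*Proof.* Suppose that $|\varphi(\xi)|\le1/t+|\xi|$ on $[-1,1]$. Put $q(\xi)=(\varphi(\xi)-\varphi(0))/\xi$ and $M=\max_{[-1,1]}|q|$. For $|\xi|\ge1/(4t)$ we have $|q|\le9$. On the remaining interval, Bernstein's inequality gives $|q'|\le4tM/\sqrt{15}$. Thus $M\le9+M/\sqrt{15}$, so $M\le13$. Using Bernstein's inequality again,
$$|\varphi(a)-\varphi(0)-a\varphi'(0)|=a|q(a)-q(0)|\le13\,ta\arcsin a\le21ta^2 .$$
Extend this functional by Hahn–Banach to the continuous functions with norm $\max|\varphi(\xi)|/(1/t+|\xi|)$. The Riesz representation theorem gives $\vartheta$. □

**Theorem 4.** *Let $s$ be an aligned logit map with $\|s\|\le A$ and loss $f_s$.*

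1. *Let $\psi:\mathbb B\to\mathbb R^m$ be fixed, bounded, measurable, and differentiable at some interior point. As $B\to\infty$, there are $\psi$-aligned models with loss at most $f_s+o(1)$ whose logits equal $s(X)$ with probability $1-o(1/B)$.*
2. *If $1\le t\le B$ and $A\le B$, then*
$$L(t,B)\le f_s+60(1+\log C)(N-1)A^2\,\frac tB .$$

*Proof.* (1) Let $z_0$ be the point of differentiability. Take $Z=z_0+Js(X)/B$, $W=BJ^\top$ and $b=-BJ^\top z_0$. For large $B$, this is a model with logits $s(X)$.

Since $\mathbb Eu_i=0$ and $\mathbb E[u_is]=0$, the constant and linear Taylor terms cancel. Hence
$$\mathbb E[u_i\psi(Z)]=\mathbb E\big[u_i(\psi(Z)-\psi(z_0))\big]=o(1/B).$$
This vector lies in the span of $\{\psi(z)-\psi(z_0):z\in\mathbb B\}$. Fix points $z_j$ such that the vectors $\psi(z_j)-\psi(z_0)$ form a basis of the span. The coordinates $a_{ij}$ of our vector in this basis are $o(1/B)$.

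Apply Lemma 1 with $\tau_i=\sum_ja_{ij}(\delta_{z_j}-\delta_{z_0})$. Then $\eta=o(1/B)$. By (6), the loss is $O(B)$ on the whole ball, so it increases by $o(1)$.

(2) Start from (2). Write $Z=a\phi(X)$, where $a=A/B$ and $\phi=Js/A\in\mathbb B$. Take $\vartheta$ from Lemma 2, and let $\tau_i$ be the image of $u_i(x)P(dx)\vartheta(d\xi)$ under $(x,\xi)\mapsto\xi\phi(x)$. For every polynomial $\varphi$ on $\mathbb R^d$ of degree at most $t$,
$$\int\varphi\,d\tau_i=\mathbb E\big[u_i\big(\varphi(Z)-\varphi(0)-\langle\nabla\varphi(0),Z\rangle\big)\big]=\mathbb E[u_i\varphi(Z)].$$
In particular, $\tau_i$ has total mass zero, and Lemma 1 aligns all these polynomials. Moreover,
$$\int(1/t+\|z\|)\,d\nu\le21(N-1)\,tA^2/B^2 .$$
By (6) and $t\le B$, the loss at $z$ is at most $\sqrt2(1+\log C)B(1/t+\|z\|)$. The claim follows from Lemma 1, since $42\sqrt2<60$. □

**Lemma 3.** *Let $\mu,\mu'$ be distributions on $\mathbb B$, let $D$ be their Gaussian MMD, and let $t\ge1$. With $K$ depending only on $d$:*

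1. *$\big|\int\varphi(z)e^{-\|z\|^2/2}\,d(\mu-\mu')\big|\le\sqrt{t!}\,|\varphi|_1D$ whenever $\deg\varphi\le t$.*
2. *$\mathcal W(\mu,\mu')\le K/t+K^t\sqrt{t!}\,D$.*
3. *If all moments of degree at most $t$ agree, then $\mathcal W(\mu,\mu')\le K/t$ and $D^2\le2^{t+3}/(t+1)!$.*

*Proof.* (1) Expanding $e^{\langle z,z'\rangle}$ over multi-indices gives
$$D^2=\sum_\alpha\frac1{\alpha!}\Big(\int z^\alpha e^{-\|z\|^2/2}\,d(\mu-\mu')\Big)^2,$$
and $\alpha!\le t!$ when $|\alpha|\le t$.

(2) Let $h$ be 1-Lipschitz on $\mathbb R^d$ with $h(0)=0$. Apply Jackson's theorem to $he^{\|z\|^2/2}$. This gives a polynomial $\varphi$ of degree at most $t$ with $|\varphi|\le K$ and $|h-\varphi e^{-\|z\|^2/2}|\le K/t$ on the cube.

The expansion of $\varphi$ in products of Chebyshev polynomials has at most $(t+1)^d$ terms, with coefficients at most $2^dK$. Each product has $|\cdot|_1\le3^t$, by the three-term recurrence. So $|\varphi|_1\le K^t$ after enlarging $K$. Now use (1) and take the supremum over $h$.

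(3) The first bound follows from Jackson's theorem applied to $h$. For the second, write $D^2=\mathbb E_w|\int e^{i\langle w,z\rangle}d(\mu-\mu')|^2$, with $w$ standard Gaussian. Put $n=t+1$. The Taylor terms of degree below $n$ cancel, and the remainder is at most $|\langle w,z\rangle|^n/n!$. Minkowski's inequality gives $D\le2\sqrt{(2n-1)!!}/n!$. Finally, $(2n-1)!!\le2^nn!$. □

**Lemma 4.** *If a sequence of models satisfies $B\max_{j,k}\mathcal W(\mu_j,\mu_k)\to0$, then $\liminf f\ge L_\infty$.*

*Proof.* Fix $\varepsilon>0$, and let $T$ be $S$ plus independent $\mathcal N(0,\varepsilon^2I)$ noise. Then
$$H(Y\mid T)\le\mathbb E\ell(T,Y)\le f+\varepsilon\sqrt{2C}.$$
By Pinsker's inequality, two such Gaussians with centers $s,s'$ are at $L^1$ distance at most $\|s-s'\|/\varepsilon$. So the laws of $T$ at clients $j$ and $k$ are at $L^1$ distance at most $B\mathcal W(\mu_j,\mu_k)/\varepsilon$, which tends to zero.

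Apply (5) to $T$, on $\mathbb R^C$, with $\tau_i(\cdot)=\mathbb E[u_i\mathbf 1_{T\in\cdot}]$. Then $\eta\to0$, and the resulting $T'$ has the same law at all clients. Let $I$ be the independent coin that decides whether $T$ is replaced. Then
$$L_\infty\le H(Y\mid T')\le H(I)+H(Y\mid T',I)\le H(I)+H(Y\mid T)+\eta\log C .$$
Here $H(I)\to0$. Pass to the limit and let $\varepsilon\to0$. □

**Theorem 5.** *Fix arbitrary clients and $d\ge C$, and let $B\to\infty$. For $t=t(B)\ge1$,*
$$L(t,B)\to\begin{cases}L_1&\text{if }t/B\to0,\\ L_\infty&\text{if }t/B\to\infty.\end{cases}$$
*For the Gaussian regularizer and $\lambda=\lambda(B)$,*
$$F^*(\lambda,B)\to\begin{cases}0&\text{if }\lambda/B^2\to0,\\ L_1&\text{if }\lambda/B^2\to\infty\text{ and }\log\lambda=o(B\log B),\\ L_\infty&\text{if }\log\lambda/(B\log B)\to\infty.\end{cases}$$
*For the mean regularizer, $F^*\to0$ if $\lambda/B^2\to0$, and $F^*\to L_1$ if $\lambda/B^2\to\infty$.*

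*Proof.* *Moments.* We always have $L(t,B)\ge L_1$, so the first limit follows from Theorem 4(2). The second follows from Lemma 3(3), Lemma 4 and (3).

*Small weights.* Use (2) with $S=Ae_Y$. Both discrepancies are at most $\mathcal W$, since $2-2e^{-r^2/2}\le r^2$. Hence $R\le2A^2/B^2$. The loss is $\log(1+(C-1)e^{-A})$. Let $B\to\infty$ and then $A\to\infty$.

*Upper bound $L_1$.* For the mean regularizer, use (2). For the Gaussian one, fix an aligned $s$ and $\theta\in(0,1)$, and put $t=\lfloor\theta B\rfloor$. Theorem 4(2) and Lemma 3(3) give
$$F^*\le f_s+60(1+\log C)(N-1)A^2\theta+\lambda\,2^{t+3}/(t+1)! .$$
The last term tends to zero when $\log\lambda=o(B\log B)$. Let $\theta\to0$ and then optimize over $s$.

For the lower bounds, take models whose objective is within $o(1)$ of $F^*$. Since $F^*\le\log C$, all their pairwise discrepancies are $O(\lambda^{-1/2})$.

*Lower bound $L_1$.* Here the discrepancies are $o(1/B)$. Fix $\varepsilon\in(0,1)$. For the mean regularizer, put $\chi=1$. For the Gaussian one, put $\chi=\varphi e^{-\|z\|^2/2}$, where $\varphi$ is a Taylor polynomial of $e^{\|z\|^2/2}$ with $1-\varepsilon\le\chi\le1$ on $\mathbb B$.

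Each coordinate of $\varphi(z)(Wz+b)$ has fixed degree and $|\cdot|_1=O(B)$. Thus $a_i=\mathbb E[u_i\chi(Z)S]\to0$, by Lemma 3(1) in the Gaussian case and directly in the mean case. The map
$$s(x)=\mathbb E[\chi(Z)S\mid X=x]-\sum_ig_i(x)a_i$$
is bounded and aligned. Convexity gives $\ell(\chi S,Y)\le\ell(S,Y)+\varepsilon\log C$. By Jensen's inequality and the Lipschitz bound, $L_1\le f+\varepsilon\log C+o(1)$. Let $\varepsilon\to0$.

*Large weights.* Fix $M>0$ and use Lemma 3(2) with $t=\lceil MB\rceil$. The assumption on $\lambda$ gives $BK^t\sqrt{t!}\,\lambda^{-1/2}\to0$. Hence $\limsup B\mathcal W(\mu_j,\mu_k)\le K/M$. Since $M$ is arbitrary, Lemma 4 applies, and (3) completes the proof. □

The repair construction may misclassify the rare features that it adds. Our last result shows that, under label skew, no mistakes are needed to match any fixed number of moments when $L_1=0$. Call a model *perfect* if the correct class almost surely has the strictly largest logit.

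**Theorem 6.** *Assume A4.*

1. *If no two distinct classes are twins, then for every $t\ge1$ there is a perfect model, with finitely many feature values, that aligns all moments of degree at most $t$.*
2. *If two distinct classes are twins, no mean-aligned model is perfect.*
3. *If $\mu_1=\dots=\mu_N$, every classifier based on $Z$ has class-averaged accuracy at most $1-\dim V/C$.*

*Proof.* (1) The space $V^\perp$ lies in no hyperplane $\{\theta_a=\theta_b\}$, so it contains a vector with distinct entries. Relabel the classes so that $\theta_1<\dots<\theta_C$.

For $z\in\mathbb R^{C-1}$, define the logits $s_c=-\sum_{j<c}z_j$. Let $\Omega_c$ be the open cone on which $s_c$ is strictly largest. It contains every $z$ that satisfies $|z_j|>\sum_{i>j}|z_i|$ for all $j$ and has the signs
$$z_1,\dots,z_{c-1}<0,\qquad z_c>0\ \text{ if }c<C. \tag{7}$$

Let $\Psi(z)$ list the monomials of degrees $1$ to $t$. We seek vectors $m_c\in\operatorname{conv}\Psi(\Omega_c)$ such that $\sum_cv_cm_c=0$ for all $v\in V$.

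Suppose there are none. Separate the convex set $\prod_c\operatorname{conv}\Psi(\Omega_c)$ from the linear space defined by these equations. This gives a nonzero vector polynomial $(\varphi_1,\dots,\varphi_C)$ of degree at most $t$, with no constant term and with all coefficient vectors in $V$, such that
$$\sum_c\varphi_c(z^{(c)})\ge0\quad\text{for all }z^{(c)}\in\Omega_c .$$
Letting all points but one tend to zero shows that $\varphi_c\ge0$ on $\Omega_c$.

Substitute $z_j=\epsilon_j\,\xi^{(t+1)^{C-1-j}}$, with signs $\epsilon_j=\pm1$, and let $\xi\to\infty$. Distinct monomials of degree at most $t$ give distinct powers of $\xi$. Let $vz^\alpha$, with $0\ne v\in V$, be the term with the highest power. Then $v_c\epsilon^\alpha\ge0$ whenever $\epsilon$ satisfies (7) for class $c$.

Let $a$ be the first index with $v_a\ne0$. For class $a$, the signs $\epsilon_j$ with $j>a$ are free, so $\alpha_j$ is even for all $j>a$. For every class $c>a$, we then have $\epsilon^\alpha=(-1)^{\alpha_1+\dots+\alpha_a}$. So the entries $v_c$ with $c>a$ are all nonnegative or all nonpositive. They are not all zero, since $\sum_cv_c=0$. Hence
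$$0=\langle v,\theta\rangle=\sum_{c>a}v_c(\theta_c-\theta_a)\ne0,$$
a contradiction.

Each $m_c$ is therefore the moment vector of a finitely supported distribution on $\Omega_c$. Draw the feature of class $c$ from it. Rescaling all features into the unit ball, appending zeros and rescaling the head preserve both the moment equalities and the predictions.

(2) Twins $a,b$ have the same mean logits. So $S_a-S_b$ cannot be positive on class $a$ and negative on class $b$.

(3) The confusion matrix $M_{ab}=\Pr(\hat Y=b\mid Y=a)$ satisfies $v^\top M=0$ for $v\in V$. It is stochastic, so its eigenvalues have modulus at most one. Thus $\operatorname{tr}M\le\operatorname{rank}M\le C-\dim V$. □

**Remarks.** The two prices can be far apart. For $C-1$ generic clients, any finite number of moments can be matched at accuracy $1$, while identical distributions allow at most $2/C$. With one more client, matching the means alone forces loss $H(Y)$. The lower bounds in Theorems 1–3 and 5 concern cross-entropy and do not assert a large error rate. The constructions show that models exist, not that gradient descent finds them.

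## VI. Evaluation

We evaluate the bounds analytically on the partitions used in [1]. No training runs are involved.

### A. Settings

In the idealized partition with similarity $q<1$, the classes are balanced, the weights are equal, and $C$ divides $N$. Client $k$ has $\pi^k=q\mathbf 1/C+(1-q)e_{c(k)}$, and each class is assigned to $N/C$ clients. Then
$$\Sigma=\sigma\Pi_0,\qquad\sigma=\frac{2N(1-q)^2}{(N-1)C}.$$

### B. Results

*1) Loss and alignment:* Under A4, Theorem 2 with $\zeta\to\infty$ gives
$$f\ge\log\Big(1+(C-1)\exp\big(-B\sqrt{R/(\sigma(C-1))}\big)\Big). \tag{8}$$
Equality is attained for each $R\in[0,C\sigma]$, by taking $Z$ proportional to $J\Pi_0e_Y$ and $W=BJ^\top$. Table I lists the resulting values. Exact alignment forces the trivial loss at every similarity below 100%.

TABLE I: Ten balanced classes under label skew.

| Setting | Similarity | Least loss at $R=0$ | Least $B^2R$ for loss $0.1$ |
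|---|---|---|---|
| Cross-silo, $N=20$ | 0% | $\log10$ | 37.5 |
| Cross-silo, $N=20$ | 10% | $\log10$ | 30.4 |
| Cross-device, $N=500$ | 0% | $\log10$ | 35.7 |
| Cross-device, $N=500$ | 10% | $\log10$ | 28.9 |

*2) Training sets:* Disjoint training sets need not satisfy A4. For $q=0$, (8) still holds on them. Each class mean is then an average of client means, so $\operatorname{tr}(M\Sigma M^\top)\le R$, which is all that the proof of Theorem 2 needs.

In contrast, suppose the training sets are disjoint and every client holds at least two classes. The logits $A\big(e_y/\pi^k_y-\sum_{c:\pi^k_c>0}e_c\big)$ have mean zero at each client $k$, and their loss tends to zero as $A\to\infty$. This model memorizes who owns each sample. On a label-skewed population it still obeys (8).

*3) Removing clients:* Wang *et al.* suggest discarding outlying clients when the data are extremely non-IID. For generic label skew, Theorem 1 shows that exact alignment costs the full label entropy as long as $C$ clients remain.

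## VII. Conclusion

We determined what distribution regularization costs for noiseless labels, unrestricted encoders and affine softmax heads. Under label skew, the price of aligning means is the entropy left within twin classes, and generically it has a threshold at $N=C$. For arbitrary fixed clients and growing head norm, fixed somewhere-differentiable statistics force no more loss than the mean. Moments and Gaussian MMD reach the price of identical distributions only at degree of order $B$ and log-weight of order $B\log B$.

Two questions remain open. One is the behavior inside the critical windows of Theorem 5. The other is whether Theorem 4(1) holds for statistics that are nowhere differentiable.
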